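# The Price of a Terminal Constraint in Age-Structured Vaccination by Model Predictive Control: A Sharp Capacity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines which performance guarantee can be attached to Model Predictive Control (MPC) of vaccination in a discrete-time age-structured SIRD model. It covers terminal sets that limit only the susceptible populations, with terminal costs at most linear in the infected populations. Let $N\ge3$ be the horizon, $\bar v$ the daily capacity, and $L$ the number of doses needed to reach the terminal set. The closed-loop death toll is guaranteed to be within a constant factor of the optimal toll at capacity $c\in(0,\bar v]$ if and only if $(N-2)c+L\le N\bar v$. The factor depends only on $N$ and on the bound on the terminal cost. When the condition fails, examples with $2N-2$ groups show that MPC can lose by any factor to the decreasing age strategy at capacity $c$. When $L/(N\bar v)$ tends to a limit above one, two groups suffice for a loss exponential in $N$, whatever the cost function, even if the terminal set is the whole herd immunity region. Finally, the published data of a recent study of Wallonia give $L>N\bar v$: every plan feasible on its first day of vaccination contains more than 93,000 new infections.

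**Keywords:** Model predictive control · Epidemic control · Terminal constraints · Performance bounds

## 1 Introduction

When vaccines are scarce, decision makers must choose every day which age groups receive them. The simplest rule is to proceed by decreasing age. Model Predictive Control (MPC) replaces such a rule by repeated optimization over a compartmental model, and it has been applied to COVID-19 vaccination in [2, 3].

In [1], Sonveaux, Dumont, Fiacchini and Ajami equip a death-minimizing MPC with a terminal set and a terminal cost. They prove recursive feasibility and asymptotic stability, and show that the optimal cost bounds the future death toll. In their simulation of Wallonia, the controller causes 6.6% fewer deaths than the decreasing age strategy. Their theorem, however, compares the closed loop only with the controller's own plan. It is natural to ask whether it can be strengthened to a comparison with the optimal strategy, or at least with the decreasing age strategy.

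Related terminal conditions appear in the control of non-pharmaceutical measures. In [4], the terminal set lies below the herd immunity threshold, and the authors note that enough people must be infected to reach it. In [5], terminal constraints are found numerically to cause a slight increase in fatalities. In [6], a spectral terminal set yields recursive feasibility and decay estimates. General performance bounds are given in [7] by relaxed dynamic programming, in [8] mainly for linear-quadratic problems, and in [9] relative to a guiding policy. To the author's knowledge, none of these works, nor any other, gives matching upper and lower bounds for the loss caused by a terminal constraint in vaccination.

In this paper, that loss is measured in daily capacity. It is governed by the number $L$ of doses that would bring the initial susceptible population into the terminal set. For the class of terminal conditions defined in Section 3.1, which contains those of [1], the following is proved.

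- If $L\le N\bar v$, the MPC is within an explicit factor of the best strategy of capacity $c^*=\min\{\bar v,(N\bar v-L)/(N-2)\}$ (Theorem 1).
- If $2\bar v<L<N\bar v$, this capacity cannot be raised. On an instance with $2N-2$ groups, all controllers of the class that need at most $L$ doses lose by an arbitrarily large factor to the decreasing age strategy at a prescribed capacity $c>c^*$ (Theorem 2).
- If $L$ exceeds $N\bar v$ by a fixed proportion, feasibility alone can force the controller to sustain an epidemic that it could stop. With two groups, the loss can be exponential in $N$ (Theorem 3).

Three ideas are borrowed. Comparing with an optimum that has fewer resources is known in scheduling as resource augmentation [10]. The principle that additional vaccination lowers cumulative infections is proved in continuous time in [11], and Section 2 gives a quantitative version for the Euler model. The deadlines in Theorem 2 are in the spirit of the firefighter problem [12].

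Section 2 presents the model and the comparison principle. Section 3 states and proves the three theorems. Section 4 examines the Walloon instance, and Section 5 concludes.

## 2 Epidemiological Model

The discrete-time SIRD model of [1] is used, with $n_a$ groups of sizes $P_k$. Only the susceptible and infected populations $x=(S,I)$ are needed:

$$
\begin{aligned}
S_k(n+1)&=(1-f_k(n))S_k(n)-u_k(n),\\
I_k(n+1)&=(1-\gamma_k)I_k(n)+f_k(n)S_k(n),
\end{aligned}
\qquad f_k(n)=\sum_j b_{kj}I_j(n). \tag{1}
$$

Here $b_{kj}=\lambda_kC_{kj}\ge0$, where $\lambda_k$ is the transmission probability and $C$ is the contact matrix. The rate $\gamma_k=\gamma_{R_k}+\gamma_{D_k}$ lies in $(0,1)$, and $\mu_k=\gamma_{D_k}/\gamma_k>0$ is the fatality ratio. Inequalities between vectors are elementwise, and $|\cdot|$ is the $\ell^1$ norm.

A *schedule* is a sequence $u(n)\ge0$ that keeps $S\ge0$. It has *capacity* $c$ if $|u(n)|\le c$ for all $n$. An *instance* consists of the parameters and an initial state with $I(0)\neq0$, such that $f_k(n)<1$ along every schedule.

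The death toll of a schedule is $J(u)=\sum_{n\ge0}\gamma_D^\top I(n)$, and $J^*(c)$ is its infimum at capacity $c$. The decreasing age strategy gives its $c$ daily doses to the oldest remaining susceptible individuals. Its toll is denoted $J^{\rm old}(c)$.

Multiplying all populations and capacities by a constant, and dividing $C$ by it, preserves ratios of tolls. The examples below can therefore be rescaled so that $C_{kj}\le1$ and $|I(0)|\ge1$.

Let $Y(n)$ count the new infections on days $0,\dots,n-1$, and let $Z(n)=I(0)+Y(n)$. Summing (1) gives $Z_k(n)=I_k(n)+\gamma_k\sum_{i<n}I_k(i)$. Hence

$$
\sum_{i\le n}I_k(i)=\sum_{i\le n}(1-\gamma_k)^{n-i}Z_k(i), \tag{2}
$$

$$
\mu^\top Z(n)=\mu^\top I(n)+\sum_{i<n}\gamma_D^\top I(i)\ \nearrow\ J(u). \tag{3}
$$

It is convenient to describe schedules by *requests* $a(n)\ge0$, which are served as far as susceptible individuals remain. Thus $S_k(n+1)=((1-f_k(n))S_k(n)-a_k(n))_+$, and $S(n)\le(S(0)-\sum_{i<n}a(i))_+$.

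The *exponential model* is obtained by replacing the daily infection probability $f_k$ by $1-e^{-f_k}$. It serves only as a tool.

**Lemma 1.** *Let $(\tilde S,\tilde I)$ follow the exponential model with requests $\tilde a$, and let $(S,I)$ follow either model with requests $a\le\tilde a$. If $\tilde S(0)\le S(0)$ and $\tilde I(0)\le\theta I(0)$ with $\theta\ge1$, then $\tilde Y(n)\le\theta Y(n)$ for all $n$.*

*Proof.* Fix a group and omit its index. Write its infection probability on day $i$ as $1-e^{-h(i)}$, and put $H(n)=\sum_{i<n}h(i)$. For any sequence $h\ge0$,

$$
Y(n)=\max_{0\le y\le H(n)}\Psi(y),\qquad
\Psi(y)=S(0)(1-e^{-y})-\sum_{i<n}a(i)\big(1-e^{H(i+1)-y}\big)_+ .
$$

Indeed, let $W(m)=S(0)-\sum_{i<m}a(i)e^{H(i+1)}$. Then $S(m)=e^{-H(m)}W(m)_+$, and $\Psi'(y)=e^{-y}W(m)$ for $H(m)<y<H(m+1)$. Since $W$ is non-increasing and $\Psi(0)=0$, the maximum equals

$$
\int_0^{H(n)}(\Psi')_+\,dy=\sum_{m<n}(1-e^{-h(m)})S(m)=Y(n).
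$$

This formula shows that $Y(n)$ is non-decreasing in $S(0),H(1),\dots,H(n)$ and non-increasing in $a$. Moreover, replacing $h$ by $\theta h$ multiplies $Y(n)$ by at most $\theta$, because it lowers every $S(m)$ and $1-e^{-\theta h}\le\theta(1-e^{-h})$.

Now suppose that $\tilde Y(i)\le\theta Y(i)$ in all groups for $i\le n$, which is true for $n=0$. Since $\tilde h=\tilde f$ and $h\ge f$, identity (2) gives $\tilde H(m)\le\theta H(m)$ for $m\le n+1$. The two properties above then give $\tilde Y(n+1)\le\theta Y(n+1)$. ∎

For a horizon $N$, the effect of the Euler discretization is measured by

$$
E=\sup_u\ \exp\Big(\tfrac12\sum_{n<N}\max_kf_k(n)\Big).
$$

One always has $E\le e^{N/2}$, and $E$ is close to 1 when the cumulative force of infection is small.

**Lemma 2.** *For two trajectories of (1) with the same initial state and requests $\tilde a\ge a$, it holds that $\tilde Z(N)\le E\,Z(N)$.*

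*Proof.* Let $Z^{(m)}$ correspond to the requests $\tilde a$, with (1) used before day $m$ and the exponential model from day $m$ on. Then $Z^{(N)}(N)=\tilde Z(N)$, and $Z^{(0)}\le Z$ by Lemma 1.

Put $\theta_m=\exp(\frac12\max_k\tilde f_k(m))$. Trajectories $m$ and $m+1$ agree up to day $m$. Since $1-e^{-f}\le f\le e^{f/2}(1-e^{-f})$, on day $m+1$ they satisfy

$$
S^{(m+1)}\le S^{(m)},\qquad I^{(m+1)}\le\theta_mI^{(m)},\qquad Z^{(m+1)}\le\theta_mZ^{(m)}.
$$

Lemma 1, started on that day, gives $Z^{(m+1)}(N)\le\theta_mZ^{(m)}(N)$. Multiplying over $m<N$ concludes the proof. ∎

## 3 Model Predictive Control

### 3.1 Terminal conditions

Every day, the MPC minimizes

$$
\sum_{n<N}\gamma_D^\top I(n)+V_f(x(N))
$$

over $N$-day plans of capacity $\bar v$ that end in $\mathbb X_f=\{S\in\Sigma\}\cup\{I=0\}$. It then applies the first input. Since $\gamma_k<1$, the infection never vanishes exactly, so the terminal constraint is $S(N)\in\Sigma$.

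**Definition.** The pair $(\Sigma,V_f)$ is a *$K$-design* if:

1. $\Sigma\subseteq[0,S(0)]$ is nonempty and closed, and $0\le S'\le S\in\Sigma$ implies $S'\in\Sigma$;
2. $V_f\ge0$ is continuous, and every state with $S\in\Sigma$, $0\le I\le P$ and $f<1$ has a successor $x^+$, under some input of capacity $\bar v$, such that

$$
\gamma_D^\top I+V_f(x^+)\le V_f(x)\le K\mu^\top I. \tag{4}
$$

These are the usual terminal conditions [13], with a linear upper bound on $V_f$. The design of [1] is

$$
\Sigma_\epsilon=\Big\{S\in[0,S(0)]:\ \sum_k\gamma_{D_k}b_{kj}S_k\le\gamma_{D_j}(\gamma_j-\epsilon)\ \ \forall j\Big\},\qquad V_f=\frac{\gamma_D^\top I}{\epsilon},
$$

with $0<\epsilon<\min_k\gamma_k$. On $\Sigma_\epsilon$, the quantity $\gamma_D^\top I$ is multiplied each day by at most $1-\epsilon$, under every input. This is therefore a $K$-design with $K=\max_k\gamma_k/\epsilon$.

Let $V_N^0$ be the optimal cost on day 0. Let $J^{\rm MPC}$ be the closed-loop toll, with ties broken arbitrarily and no stopping rule. If the first problem is feasible, the standard shifting argument gives recursive feasibility and $J^{\rm MPC}\le V_N^0$; see [13, Chapter 2] and [1, Theorem 2].

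Every $K$-design satisfies

$$
\sum_k\mu_k\sigma_kb_{kj}\le(K-1)\mu_j\qquad\forall\sigma\in\Sigma,\ \forall j. \tag{5}
$$

To see this, start from $S=\sigma$ with a small infection in group $j$, and apply the inputs of (4) repeatedly. The infection stays small, because $\gamma_D^\top I\le V_f$ and $V_f$ does not increase. By (4) the toll is at most $K\mu_jI_j(0)$, and by (3) it is at least $\mu^\top Z(1)$. This is (5). In particular, $K\ge1$.

The *dose requirement* of the terminal set is

$$
L_\Sigma=\min_{\sigma\in\Sigma}|S(0)-\sigma|.
$$

For $\Sigma_\epsilon$, it is the value of a linear program.

### 3.2 A performance guarantee at reduced capacity

**Theorem 1.** *Let $N\ge3$, and consider any instance and any $K$-design with $L_\Sigma\le L\le N\bar v$. Then the MPC is feasible, and the following assertions hold:*

*i. with $c^*=\min\{\bar v,\ (N\bar v-L)/(N-2)\}$,*

$$
J^{\rm MPC}\le V_N^0\le K^2E\,J^*(c^*);
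$$

*ii. for the design of [1] and every positive integer $M$ with $L/\bar v\le M\le N$,*

$$
J^{\rm MPC}\le V_N^0\le E\big(1+K(1-\epsilon)^{N-M}\big)J^*(\bar v-L/M).
$$

*Proof.* Choose $\sigma\in\Sigma$ such that $z=S(0)-\sigma$ satisfies $|z|\le L$.

*i.* Let $u$ be a schedule of capacity $c^*$, with trajectory $(S,I)$, and put $z'=\min\{u(N-2),z\}$ elementwise. Consider the requests

$$
a'=\big(u(0),\dots,u(N-3),\,z',\,0\big).
$$

Their trajectory has the same infected populations as that of $u$ up to day $N-1$. If $z'_k=u_k(N-2)$, then $S'_k(N-1)=S_k(N-1)$. Otherwise $z'_k=z_k$, and $S'_k(N-1)\le\sigma_k$. Thus $S'(N-1)\le S(N-1)+\sigma$, and (5) and (3) give

$$
\mu^\top Z'(N)\le\mu^\top Z(N)+(K-1)\mu^\top I(N-1)\le KJ(u).
$$

The requests $a'$ respect the capacity $\bar v$. Over $N$ days they leave at least $N\bar v-(N-2)c^*-|z'|\ge|z-z'|$ doses unused. Distribute $z-z'$ over this spare capacity to obtain requests $\tilde a\ge a'$. Their total is at least $z$, so $\tilde S(N)\le\sigma$ and the plan is feasible.

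By (3), (4) and Lemma 2, its cost is at most $K\mu^\top\tilde Z(N)\le K^2E\,J(u)$. Taking the infimum over $u$ proves the assertion.

*ii.* Let $u$ have capacity $\bar v-L/M$, and add the request $z/M$ on each of the first $M$ days. Then $\tilde S(n)\in\Sigma_\epsilon$ for $n\ge M$. The stage costs sum to at most $\mu^\top\tilde Z(N)$, while

$$
V_f(\tilde x(N))\le(1-\epsilon)^{N-M}V_f(\tilde x(M))\le K(1-\epsilon)^{N-M}\mu^\top\tilde Z(N).
$$

Lemma 2 and (3) conclude the proof. ∎

### 3.3 Sharpness of the capacity

In the next example, an infection passes a sequence of small groups, one per day. Vaccinating each of them in time protects a large, highly susceptible group. The terminal constraint requires the large group to be vaccinated as well, and the capacity does not allow both.

**Theorem 2.** *Fix $N\ge3$, $2\bar v<L<N\bar v$ and $c>c^*=(N\bar v-L)/(N-2)$. Fix any recovery and death rates for $2N-2$ groups, any $0<\epsilon<\min_k\gamma_k$, and any $K\ge\max_k\gamma_k/\epsilon$. For every $Q>0$, there is an instance with these rates and a positive symmetric contact matrix such that:*

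*i. $L_{\Sigma_\epsilon}\le L$ and $E\le1+1/Q$;*

*ii. every $K$-design with $L_\Sigma\le L$, in particular that of [1], gives $J^{\rm MPC}\ge Q\,J^{\rm old}(c)$.*

*Proof.* Since $0<c^*<\bar v$, a number $d$ slightly larger than $c^*$ satisfies

$$
d\le\min\{c,\bar v\},\qquad 0<\Delta:=(N-2)d+L-N\bar v\le d.
$$

The instance depends on a small parameter $\omega>0$. All implied constants are independent of $\omega$ and of the design.

*1. The instance.* The groups are *gates* $g_0,\dots,g_{N-3}$, *relays* $r_0,\dots,r_{N-2}$, and a *target* $\tau$. The gates are the oldest groups, listed by decreasing age. Put

$$
S_{g_i}(0)=d,\qquad S_{r_i}(0)=2N\bar v,\qquad S_\tau(0)=L.
$$

Only $r_0$ is initially infected, with $I_{r_0}(0)=\iota=\omega^3$. Fix $\beta>0$ such that

$$
\beta\,|S(0)|\max_k\gamma_{D_k}\le\min_j\gamma_{D_j}(\gamma_j-\epsilon). \tag{6}
$$

Let $\lambda_\tau=1$ and $\lambda_k=\omega^4$ for $k\ne\tau$. The symmetric matrix $C$ is given by the following table.

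| Pair | Entry of $C$ |
|---|---|
| $\{r_i,r_{i+1}\}$ and $\{r_{i+1},g_i\}$, for $0\le i\le N-3$ | $\beta\omega^{-4}$ |
| $\{g_i,\tau\}$, for $1\le i\le N-3$ | $\beta\omega^{-2}$ |
| $\{g_0,\tau\}$ | $\beta\omega^{-1}$ |
| all other entries | $\beta$ |

The pairs in the first two rows are called *links*. Since $b_{kj}\le\beta$ for $k\neq\tau$, condition (6) shows that emptying the target suffices to enter $\Sigma_\epsilon$. Hence $L_{\Sigma_\epsilon}\le L$.

Put $\hat I_\tau=\omega^2I_\tau$ and $\hat I_k=I_k$ otherwise. Then

$$
\hat I_k(n+1)=(1-\gamma_k)\hat I_k(n)+S_k(n)\sum_j\hat b_{kj}\hat I_j(n), \tag{7}
$$

where all $\hat b_{kj}\le\beta$. Off the diagonal, $\hat b$ equals $\beta$ on links and $\beta\omega$ on $\{g_0,\tau\}$, and it is at most $\beta\omega^2$ elsewhere.

The matrices in (7) are dominated by $\bar A=\operatorname{diag}(1-\gamma)+\beta S(0)\mathbf 1^\top$, whose column sums are at most $1-\epsilon$ by (6). Every schedule therefore has $|\hat I(n)|\le(1-\epsilon)^n\iota$. It follows that $f_k(n)\le\beta\omega$ and that the total number of infections is $O(\omega)$. This proves assertion *i* for small $\omega$.

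*2. Closing the gates.* Gate $g_i$ is said to be *closed in time* if $S_{g_i}(i+1)=0$. Expand $\hat I_\tau(n)$ by (7) as a sum over sequences of groups leading from $r_0$ to $\tau$.

Suppose that all $g_i$ with $i\ge1$ are closed in time. A sequence that changes group only along links must visit one of these gates. Its first such visit is a move from $r_{i+1}$ to $g_i$ on a day $m\ge i+1$. Its weight thus contains the factor $S_{g_i}(m)=0$. Every other sequence has at most $\omega$ times its weight under $\bar A$. Hence $\hat I_\tau(n)\le\omega(1-\epsilon)^n\iota$.

If $g_0$ is also closed in time, the same argument applies with $\{g_0,\tau\}$ counted as a link. It gives $\hat I_\tau(n)\le\omega^2(1-\epsilon)^n\iota$. The decreasing age strategy closes all gates in time because $c\ge d$. Therefore

$$
J^{\rm old}(c)=O(\iota). \tag{8}
$$

Now take a $K$-design with $L_\Sigma\le L$. Request $d$ doses for $g_i$ on day $i$, for $1\le i\le N-3$. Since $\Delta\le d$, at least $L$ doses remain over the horizon, which is enough to reach $\Sigma$. This plan is feasible and has $|I(n)|=O(\iota/\omega)$. By (4),

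$$
V_N^0=O(\iota/\omega). \tag{9}
$$

*3. Leaving a gate open.* Put $\delta=\Delta/N$. Under any schedule of capacity $\bar v$, each relay keeps at least $N\bar v/2$ susceptible individuals up to day $N$. Thus $I_{r_i}(i)\ge(\beta N\bar v/2)^i\iota$. Two more steps of (1) give, for a constant $\kappa>0$,

$$
S_{g_j}(j+1)\ge\delta\ \text{ and }\ S_\tau(j+2)\ge\delta
\quad\Longrightarrow\quad
I_\tau(j+3)\ge
\begin{cases}\kappa\iota/\omega,&j=0,\\ \kappa\iota/\omega^2,&j\ge1.\end{cases} \tag{10}
$$

*4. The first decision.* Consider an optimal plan on day 0. Let $j$ be the least index with $S_{g_j}(j+1)\ge\delta$, and put $j=N-2$ if there is none. Counting the susceptible individuals removed before day $j+2$ gives

$$
j(d-\delta)+L-S_\tau(j+2)\le(j+2)\bar v+O(\omega).
$$

The quantity $jd+L-(j+2)\bar v$ is non-increasing in $j$ and equals $\Delta$ at $j=N-2$. Hence, for small $\omega$,

$$
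S_\tau(j+2)\ge\Delta-j\delta-O(\omega)\ge\delta.
$$

Inequality (5), applied to the column of $g_0$, gives $S_\tau(N)=O(\omega)$. This excludes $j=N-2$.

If $1\le j\le N-3$, then (10) makes the cost of the plan at least $\gamma_{D_\tau}\kappa\iota/\omega^2$. When $j+3=N$, this uses $V_f\ge\gamma_D^\top I$. For small $\omega$, such a cost contradicts (9). Therefore $j=0$.

The closed loop applies the first input of this plan, so it has $S_{g_0}(1)\ge\delta$. Whatever its second input, it also has $S_\tau(2)\ge L-2\bar v-O(\omega)\ge\delta$. By (10), $J^{\rm MPC}\ge\gamma_{D_\tau}\kappa\iota/\omega$. Comparison with (8) proves assertion *ii* for small $\omega$. ∎

**Corollary 1.** *Fix $N\ge3$, $0<\epsilon<1$, $L\ge0$ and $0<c\le\bar v$. Consider all instances, with any number of groups, on which the controller of [1] is defined and feasible and $L_{\Sigma_\epsilon}\le L$. Then*

$$
\sup\frac{J^{\rm MPC}}{J^*(c)}<\infty\quad\Longleftrightarrow\quad(N-2)c+L\le N\bar v.
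$$

*The same equivalence holds with $J^{\rm old}(c)$ in place of $J^*(c)$.*

*Proof.* Recall that $J^*(c)\le J^{\rm old}(c)$. If the inequality holds, then $c\le c^*$, and Theorem 1 bounds both ratios by $\epsilon^{-2}e^{N/2}$. Otherwise, choose $L'\le L$ with $N\bar v-(N-2)c<L'<N\bar v$. Then $L'>2\bar v$, and Theorem 2 applies with $L'$. ∎

### 3.4 Terminal sets beyond the reach of vaccination

A susceptible individual is removed either by a dose or by an infection. Hence

$$
\text{every plan feasible on day 0 contains at least } L_\Sigma-N\bar v \text{ new infections.} \tag{11}
$$

Since the horizon recedes, these infections might never occur in closed loop. The next theorem shows that keeping them possible can already be costly. For $\epsilon\ge0$, let

$$
\mathcal H_\epsilon=\big\{S\in[0,S(0)]:\ \rho\big(\operatorname{diag}(1-\gamma)+\operatorname{diag}(S)\,b\big)\le1-\epsilon\big\},
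$$

where $\rho$ is the spectral radius. This set contains $\Sigma_\epsilon$ and is the analogue for (1) of the spectral terminal set of [6]. The set $\mathcal H_0$ is the whole herd immunity region. A set is called *reachable* from a state if some $N$-day plan of capacity $\bar v$ ends in it.

**Theorem 3.** *Fix $\ell>1$, $0<\delta<1$ and $0\le\epsilon\le1/10$. For every sufficiently large $N$, there are a capacity $\bar v$ and a two-group instance, with a positive symmetric contact matrix and $E<5$, such that:*

*i. $\Sigma_\epsilon=\mathcal H_\epsilon$, this set is reachable from the initial state, and its dose requirement is $(\ell+o(1))N\bar v$;*

*ii. every schedule $u$ of capacity $\bar v$ along which $\mathcal H_\epsilon$ remains reachable satisfies*

$$
J(u)\ge(4/3)^{(1-e^{1-\ell}-\delta)N}\,J^{\rm old}(\delta\bar v).
$$

Assertion *ii* applies to every recursively feasible MPC whose terminal constraint implies $S(N)\in\mathcal H_\epsilon$, whatever its costs and its solver.

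*Proof.* *1. The instance.* Fix $0<\eta\le1/20$ such that $(1+\eta)^{\ell/\delta}\le(4/3)^{\delta/3}$, and put

$$
\beta=\tfrac14+\eta,\qquad \bar s=\frac{1/4-\epsilon}{\beta}\in[\tfrac12,1),\qquad \bar v=\frac{1-\bar s}{\ell N},\qquad\iota=(3/4)^N.
$$

The younger group has size $P_1=1$ and the older one has size $P_2=\delta\bar v$. Write $s_k=S_k/P_k$ and $i_k=I_k/P_k$, and start from $i_k=\iota$, $s_k=1-\iota$. With $w=(\beta,1/(2P_2))$, set

$$
\gamma_k=\tfrac14,\qquad\gamma_{D_k}=\tfrac14P_2w_k,\qquad\lambda_k=\beta/w_k,\qquad C_{kj}=w_kw_j/\beta.
$$

Then $b_{kj}=w_j$, so both groups face the same force $f=\beta i_1+i_2/2\le4/5$. Since $\sum_ni_k(n)\le4$, one has $E\le e^{8/5}<5$. Moreover,

$$
J=\tfrac14P_2\sum_nf(n),\qquad f(n+1)=\rho(n)f(n),\qquad\rho(n)=\tfrac34+\beta s_1(n)+\tfrac12s_2(n). \tag{12}
$$

The number $\rho(n)$ is the spectral radius above, and it is non-increasing along every schedule. Both $\Sigma_\epsilon$ and $\mathcal H_\epsilon$ are given by $\beta s_1+s_2/2\le\beta\bar s$. Their dose requirement lies between $1-\iota-\bar s$ and $1-\bar s+P_2$, so it equals $(\ell+o(1))N\bar v$.

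*2. Reachability.* Without vaccination, both groups have the same fractions $s$ and $i$, and $f\ge3i/4$. Put $p=1-s$. While $s\ge1/2$,

$$
p-i=\tfrac14\sum_{m<n}i(m)\le\tfrac13\sum_{m<n}f(m)\le\tfrac13\ln\frac1s\le\frac p2 .
$$

Thus $f\ge p/3$, and in one day the odds $p/s$ are multiplied by at least $(1+s/3)/(1-p/3)\ge4/3$. They start above $\iota$, so $s(N)\le1/2\le\bar s$. Vaccinating the rest of group 2 on day $N-1$ then reaches $\mathcal H_\epsilon$. This proves assertion *i*.

*3. The decreasing age strategy.* At capacity $\delta\bar v=P_2$, this strategy empties group 2 on day 0. Then $f(1)\le2\iota$, and $\rho(n)\le1+\eta$ for $n\ge1$.

From day 1 on, growth requires $s_1>1-\eta/\beta$. This lasts at most $1+\eta/(\beta P_2)\le1+\ell N/\delta$ days, because $1-\bar s\ge\eta/\beta$. After $O(N)$ days nobody is susceptible, and $\rho=3/4$. By the choice of $\eta$,

$$
\sum_nf(n)=O(N)\,\iota^{1-\delta/3}. \tag{13}
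$$

*4. Schedules that preserve reachability.* Choose $0<\alpha<\ell-1$ with $e^{-\alpha}\le e^{1-\ell}+\delta/3$, and define $\kappa>0$ by

$$
3\kappa=(1-\bar s)\big(1-(1+\alpha)/\ell\big).
$$

It is claimed that, for large $N$,

$$
\sum_nf(n)\ge\frac\kappa N\,\iota^{\,e^{-\alpha}}. \tag{14}
$$

This is clear if $\sum_n f(n)\ge\kappa$, so assume the contrary. For $n\le\alpha N$, one then has $s_1(n)\ge1-\iota-\kappa-n\bar v$. A plan that reaches $\mathcal H_\epsilon$ from day $n$ must bring $s_1$ down to $\bar s$. The number of infections it causes in group 1 is therefore at least

$$
1-\bar s-(n+N)\bar v-\iota-\kappa\ge2\kappa-\iota\ge\kappa.
$$

By (12), this number is at most $Nf(n)\max\{1,\rho(n)\}^N$.

Put $\xi(n)=\ln\big(\kappa/(Nf(n))\big)$. If $n\le\alpha N$ and $\xi(n)>0$, the two bounds force $\ln\rho(n)\ge\xi(n)/N$. By (12),

$$
\xi(n+1)\le(1-1/N)\,\xi(n).
$$

For large $N$, one has $0<\xi(0)\le\ln(1/\iota)$. Hence $\xi(n)\le e^{-\alpha}\ln(1/\iota)$ for some $n\le\alpha N+1$, which proves (14).

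By (12), (13) and (14), the ratio of the two tolls is at least a constant times $N^{-2}\iota^{\,e^{1-\ell}+2\delta/3-1}$. This proves assertion *ii* for large $N$. ∎

## 4 Results and Discussion

### 4.1 Parameters of the Walloon instance

The study [1] uses six groups, $N=40$, $\epsilon=0.1$ and $\bar v=55{,}191$, so that $N\bar v=2{,}207{,}640$. Its contact matrix is not printed. However, its source files list the simulated trajectories to 15 digits, which is enough to bound $L_{\Sigma_\epsilon}$ from below. The calculation assumes that these coordinates are the output of (1).

Consider days 123 and 124 of the national strategy [1, Figure 4], when no vaccine is given. On day 123, $I_1=1.59354935\times10^{-3}$. The other $I_j$ are slightly negative, because the simulation overshoots $S_j=0$. Consequently,

$$
b_{k1}I_1(123)\ \ge\ f_k(123)=\frac{S_k(123)-S_k(124)}{S_k(123)}.
$$

The table gives the resulting bounds on $b_{k1}$ and on $\pi_k=b_{k1}\gamma_{D_k}/\gamma_{D_1}$, using the rates in [1, Table 1].

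| $k$ | $S_k(123)$ | $S_k(123)-S_k(124)$ | $10^7b_{k1}\ge$ | $10^7\pi_k\ge$ |
|---|---|---|---|---|
| 1 | $313133.19$ | $3.89037\times10^{-4}$ | 7.796 | 7.796 |
| 2 | $-2.083405$ | $-4.5537\times10^{-10}$ | 1.3715 | 5.696 |
| 3 | $-7.309910$ | $-4.3501\times10^{-10}$ | 0.373 | 19 |
| 4 | $-7.723923$ | $-1.66389\times10^{-9}$ | 1.35 | 121 |
| 5 | $-27.80903$ | $-6.9529\times10^{-9}$ | 1.56 | 356 |
| 6 | $-136.9386$ | $-5.4651\times10^{-8}$ | 2.50 | 859 |

### 4.2 Dose requirement

Vaccination starts on day 61 of the plots, when $|S|>3{,}600{,}300$ and $S_2<909{,}468$. The constraint $j=1$ of $\Sigma_\epsilon$ reads $\sum_k\pi_k\sigma_k\le\gamma_1-\epsilon<0.82214$. By the table, every $\sigma\in\Sigma_\epsilon$ satisfies

$$
7.796\,|\sigma|-2.1\,\sigma_2<8{,}221{,}400,\qquad\text{hence}\qquad|\sigma|<1{,}299{,}600.
$$

Therefore

$$
L_{\Sigma_\epsilon}>2{,}300{,}700>N\bar v+93{,}000.
$$

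By (11), every plan feasible on the first day contains more than 93,000 new infections. This exceeds the 86,314 infected reported for the entire closed loop in [1, Table 2]. Thus the first optimization problem can be feasible only because the disease removes susceptible individuals that the vaccines cannot.

This is consistent with the gap between the initial bound of 874.6 deaths and the 851.4 deaths realized in [1, Figure 8]. It does not show that the reported closed loop was harmed, since the deficit established here is less than two days of capacity.

### 4.3 Discussion

Recursive feasibility does not distinguish a terminal set reached by vaccination from one reached by infection. The ratio $\ell=L_\Sigma/(N\bar v)$ does. For $\ell<1$, Theorem 1 keeps the MPC within a factor $K^2E$ of the optimum at capacity $(1-\ell)\bar v$. For $\ell>1$, Theorem 3 gives an exponential loss against any fixed fraction of the capacity, although $K$ and $E$ remain bounded.

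Theorem 1 also provides a tuning rule for the design of [1]. Given $0<\delta<1$ and $L_{\Sigma_\epsilon}>0$, choose

$$
N\ge\Big\lceil\frac{L_{\Sigma_\epsilon}}{\delta\bar v}\Big\rceil+\frac1\epsilon\ln\frac K\delta,\qquad N\ge3 .
$$

Then $J^{\rm MPC}\le E(1+\delta)J^*((1-\delta)\bar v)$. Conversely, by Corollary 1, a bounded ratio at that capacity over all instances with dose requirement at most $L$ needs $N\ge2+(L-2\bar v)/(\delta\bar v)$. For large $L/\bar v$, the leading term of the rule therefore cannot be reduced.

## 5 Conclusion

For terminal constraints on the susceptible populations with linearly bounded terminal costs, the capacity at which MPC can be guaranteed to compete with the optimum has been determined exactly. It is $\min\{\bar v,(N\bar v-L)/(N-2)\}$ when $L\le N\bar v$. No positive capacity is guaranteed when $L>N\bar v$, which is the case on the first day of the Walloon study.

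The lower bounds are worst-case constructions with strongly heterogeneous groups, and they are not calibrated to a disease. The factor $K^2E$ is not claimed to be optimal. Theorem 2 uses a number of groups that grows with the horizon, and the exact threshold for a fixed number of groups remains open.

## Data availability

All data used in Section 4 come from the tables and figure source files of [1].
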